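\documentclass{article}

\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\inprod}[1]{\langle #1 \rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\title{The Johnson-Lindenstrauss lemma for continuous families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $n$ points in Euclidean space depend continuously on $k$ parameters. We wish to embed them in $\R^m$ with distortion $1+\eps$ so that the embedded distances also depend continuously on the parameters. For a single point set, the optimal dimension has order $m_0=\eps^{-2}\ln(2+\eps^2n)$. For any $\eps$ between $n^{-1/2}$ and a small constant, and any $k\le nm_0$, we show that the optimal dimension for families is
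$$
m=\Theta(m_0+\sqrt k).
$$
Nothing beyond continuity is assumed of the family, and the lower bound holds against nonlinear embeddings.

For larger $k$, linear and nonlinear embeddings behave very differently. One continuous nonlinear rule embeds \emph{all} $n$-point sets in dimension $O(\eps^{-1}\sqrt n\ln(2+\eps^2n))$, which is optimal up to a factor $O(\sqrt{\ln(2+\eps^2n)})$. A continuous rule that applies a linear map to each point set needs dimension at least $n-2$.
\end{abstract}

\section{Introduction}

Dimensionality reduction replaces a high-dimensional data set by a low-dimensional one with nearly the same geometry. For Euclidean distances, the achievable dimension is now known up to a constant factor. Johnson and Lindenstrauss \cite{JL84} proved the upper bound $O(\eps^{-2}\ln n)$. Larsen and Nelson \cite{LN17} showed that nonlinear maps do no better for almost all $\eps$, and conjectured the sharp form below. Alon and Klartag \cite{AK17} completed its lower bound, and Jain \cite{Jain26} its upper bound. Throughout,
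$$
L=\ln(2+\eps^2n),\qquad m_0=\eps^{-2}L,\qquad N=\tbinom n2 .
$$

\begin{theorem}[JL lemma, sharp form]\label{thm:jl}
Let $n^{-1/2}\le\eps<1/2$. Every set $X$ of $n$ points in Euclidean space admits a map $f:X\to\R^m$ with $m=O(m_0)$ and
\begin{equation}\label{eq:jl}
\forall x,y\in X,\ (1-\eps)\|x-y\|_2^2\le\|f(x)-f(y)\|_2^2\le(1+\eps)\|x-y\|_2^2 .
\end{equation}
Some such $X$ requires $m=\Omega(m_0)$.
\end{theorem}

The proof in \cite{LN17} chooses an embedding $f_X$ for every $X$ in a large family and uses the assignment $X\mapsto f_X(X)$ as a code. That assignment may jump arbitrarily. We ask whether it has to jump: can a small change in the distances of $X$ always produce a small change in the distances of $f_X(X)$? A fixed linear map behaves this way, but it fails once some difference $x-y$ approaches its kernel. Switching to a new map at that moment creates a jump.

\paragraph{Our Contribution}
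We determine the number of dimensions that continuity costs. Let $\M_n\subset\R^N$ consist of the vectors $\rho=(\|x_i-x_j\|_2^2)_{i<j}$, where $x_1,\dots,x_n$ are distinct points of a Euclidean space. A \emph{$k$-parameter family} is a continuous map $t\mapsto\rho_t\in\M_n$ on a metrizable space $T$ of covering dimension at most $k$, such as a $k$-dimensional manifold or polyhedron. A \emph{reduction} of the family to $\R^m$ is a continuous map $t\mapsto\rho'_t\in\M_n$ such that each $\rho'_t$ is realized in $\R^m$ and $(1-\eps)\rho_t\le\rho'_t\le(1+\eps)\rho_t$. It is \emph{linear} if each $\rho'_t$ is realized by a linear image of a point set realizing $\rho_t$. The linear map may depend on $t$.

Let $m(n,k,\eps)$ be the least $m$ such that every $k$-parameter family has a reduction to $\R^m$. We write $k=\infty$ for the identity family on $T=\M_n$. A reduction of that family is a single continuous rule for all point sets.

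\begin{theorem}\label{thm:main}
There is a constant $\eps_0>0$ such that for $n^{-1/2}\le\eps\le\eps_0$ and $0\le k\le nm_0$,
$$
m(n,k,\eps)=\Theta(m_0+\sqrt k).
$$
The upper bound holds for every $k$ and is attained by linear reductions.
\end{theorem}

Thus continuity costs only a constant factor for up to $m_0^2$ parameters. The endpoint $nm_0$ is the number of bits that the encoding arguments of \cite{LN17,AK17} extract from a point set. Beyond it the dimension almost stops growing.

\begin{theorem}\label{thm:all}
For $n^{-1/2}\le\eps\le\eps_0$,
$$
\Omega(\eps^{-1}\sqrt{nL})\le m(n,\infty,\eps)\le O(\eps^{-1}\sqrt n\,L).
$$
\end{theorem}

In Theorem~\ref{thm:jl}, nonlinear maps gain at most a constant factor over linear ones in the worst case. In Theorem~\ref{thm:all} they are indispensable.

\begin{theorem}\label{thm:linear}
For $n^{-1/2}\le\eps\le\eps_0$ and every $k$, the optimal dimension for linear reductions is $\Theta(m_0+\min\{\sqrt k,n\})$. For $k=\infty$ it is at least $n-2$.
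\end{theorem}

We have not been able to close the gap of $\sqrt L$ in Theorem~\ref{thm:all}. We expect the answer to be the geometric mean of the trivial dimension and the JL dimension.

\begin{conjecture}
For $n^{-1/2}\le\eps\le\eps_0$, $m(n,\infty,\eps)=\Theta(\sqrt{nm_0})$.
\end{conjecture}

\subsection{Prior Work}
One fixed random projection preserves distances among points in polynomial motion \cite{AHY13} and on well-conditioned manifolds \cite{BW09}. Such bounds depend on a degree or a condition number, and they give nothing for an arbitrary continuous path. Continuity of parametric low-rank approximation in Hilbert space norms is studied in \cite{Franco24}. We do not know of a published treatment of $m(n,k,\eps)$ for $k>0$.

The closest result is Jain's theorem, which is the case $k=0$ of our upper bound. We follow his plan of repeatedly removing a constant fraction of the rank by a matrix partial coloring. We obtain the coloring by Rothvoss's projection method \cite{Rothvoss17}; Jain reports a variant of his proof in that framework as well. The new issue is to do this continuously, with up to order $r^2$ parameters at rank $r$. The same count of symmetric matrices underlies the rank bounds of Barvinok \cite{Barvinok95} and Pataki \cite{Pataki98}. The lower bound combines a standard Borsuk-Ulam type computation (compare \cite{FH88}) with a new rigidity lemma. Our covering bound, Lemma~\ref{lem:cover}, is a relative of the metric compression theorem of Indyk and Wagner \cite{IW22}.

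\section{Preliminaries on Gaussian Vectors and Continuous Selection}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $Z$ for a standard Gaussian vector. We use the following standard facts; see \cite{LT91,DS01,Sidak67,Pisier12} for the first six.

\begin{itemize}
\item[(F1)] Every subset of the unit ball of a $D$-dimensional normed space contains a $\theta$-net of size at most $(1+2/\theta)^D$.
\item[(F2)] If $g$ is $1$-Lipschitz, then $\mathbb P(g(Z)\ge\E g+s)\le e^{-s^2/2}$, and $g(Z)$ has variance at most $1$. For $J$ such functions, $\E\max g_i\le\max\E g_i+\sqrt{2\ln J}$. If $\mathcal C$ has Gaussian measure at least $e^{-a}$, then $\E\dist(Z,\mathcal C)\le\sqrt{2a}$.
\item[(F3)] The Gaussian measure of the intersection of a symmetric convex set and a symmetric slab is at least the product of their measures. If $\omega$ is a seminorm and $\|A\|\le1$, then $\E\,\omega(AZ)\le\E\,\omega(Z)$.
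\item[(F4)] A $q\times p$ standard Gaussian matrix with $p\le q$ has expected norm at most $\sqrt q+\sqrt p$. Its singular values lie in $\sqrt q\pm(\sqrt p+s)$ with probability at least $1-2e^{-s^2/2}$.
\item[(F5)] For i.i.d.\ $x_1,\dots,x_q$, independent random signs $\sigma_i$, and $h$ ranging over a class of functions,
$$\textstyle\E\sup_h\sum_i|h(x_i)|\le q\sup_h\E|h(x_1)|+4\,\E\sup_h|\sum_i\sigma_ih(x_i)|.$$
\item[(F6)] (Grothendieck) Let $\|R\|_{\infty\to1}=\max_{s_l=\pm1}\sum_i|\sum_lR_{il}s_l|$. For vectors $b_i,b_l'$ of length at most $1$, $|\sum_{i,l}R_{il}\inprod{b_i,b'_l}|\le2\|R\|_{\infty\to1}$.
\item[(F7)] Consider a minimization problem whose objective and finitely many constraints are jointly continuous in the variable and a parameter. Suppose that the constraints are convex and strictly feasible, and that the minimizer is unique and locally bounded. Then the minimizer is continuous in the parameter.
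\end{itemize}

If $T$ is metrizable and $\dim T\le k$, then every open cover of $T$ has a locally finite open refinement of multiplicity at most $k+1$. Taking subspaces or finite closed unions does not increase dimension \cite{Engelking78}. The next lemma combines Morse theory with the selection argument of Michael \cite{Michael56}.

\begin{lemma}\label{lem:select}
Let $\dim T\le k$, and let $F_t:\R^D\to\R$ be smooth functions, jointly continuous in $(t,z)$, that tend to infinity with $\|z\|_2$ uniformly in $t$. Suppose that the Hessian has more than $k$ negative eigenvalues at every critical point where $F_t\ge0$. Then for every $a>0$ there is a continuous map $t\mapsto z_t$ with $F_t(z_t)<a$.
\end{lemma}

\begin{proof}
Fix $t$ and $b>0$. The set $\{F_t<b\}$ is nonempty, since the hypothesis forces the minimum of $F_t$ to be negative. We claim that every map $g:S^{i-1}\to\{F_t<b\}$ with $i\le k$ extends to the $i$-ball within this set. First extend it arbitrarily. Choose $0<b'<b<b''$ with $F_t\circ g<b'$ on the sphere and $F_t\circ g<b''$ on the ball. Take a Morse function $\tilde F$ that is sufficiently $C^2$-close to $F_t$ and has $b',b''$ as regular values. By compactness, its critical points with values in $[b',b'']$ have index greater than $k$. Hence $\{\tilde F\le b''\}$ arises, up to homotopy, from $\{\tilde F\le b'\}$ by attaching cells of dimension greater than $k$ \cite{Milnor63}. The ball can therefore be deformed, with its boundary fixed, into $\{\tilde F\le b'\}\subset\{F_t<b\}$.

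Let $\theta=a/(k+2)$, and let $B$ be a ball containing all the sets $\{F_t\le a\}$. Take a locally finite open cover of $T$ of multiplicity at most $k+1$, such that $|F_s-F_t|<\theta$ on $B$ whenever $s,t$ lie in a common member. For each simplex $\sigma$ of its nerve, pick $t_\sigma$ in the corresponding intersection. We define $g$ on the nerve, one skeleton at a time, with $F_{t_\sigma}<(\dim\sigma+1)\theta$ on $g(\sigma)$. On the boundary of $\sigma$ this holds by induction and the choice of cover, and the claim extends $g$ over $\sigma$. Finally, map $T$ to the nerve by a partition of unity and compose with $g$. The result satisfies $F_t(z_t)<(k+2)\theta$.
\end{proof}

\section{Lower Bound Proof}\label{sec:lower}

Our strategy is to find, at one parameter value, many nonzero and pairwise orthogonal linear combinations of the embedded points. Topology provides the orthogonality. Most of the work goes into keeping the combinations nonzero while using few points.

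\paragraph{Topological Argument}
The parameters are unit vectors $v_1,\dots,v_j\in S^{2j-2}$, each taken up to sign. Thus $T=(\R P^{2j-2})^j$, and $\dim T\le2j^2$.

\begin{lemma}\label{lem:zero}
For $a<b$, let $g_{ab}:(S^{2j-2})^j\to\R^2$ be continuous, odd in $v_a$ and in $v_b$, and even in the other arguments. Then the $g_{ab}$ have a common zero.
\end{lemma}

\begin{proof}
They form a section of $\bigoplus_{a<b}(\mathcal L_a\otimes\mathcal L_b)^{\oplus2}$, where $\mathcal L_a$ is the tautological line bundle of the $a$th factor. The mod $2$ cohomology of $T$ is $\mathbb F_2[x_1,\dots,x_j]/(x_1^{2j-1},\dots,x_j^{2j-1})$. By the Vandermonde identity, the top Stiefel-Whitney class of the bundle is
$$
\prod_{a<b}(x_a+x_b)^2=\sum_\pi\prod_ax_a^{2\pi(a)},
$$
where $\pi$ ranges over the bijections onto $\{0,\dots,j-1\}$. This class is nonzero, so every section has a zero \cite{MS74}.
\end{proof}

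\paragraph{First Attempt}
Place $2j-1$ points $x_{a,l}$ on the $a$th coordinate axis, at the positions $(v_a)_l$. Negating $v_a$ reflects the configuration and changes no distance. If $\xi_a=\sum_l(v_a)_lf(x_{a,l})$, then Lemma~\ref{lem:zero} makes the $\xi_a$ orthogonal at some parameter value. Since lines stay nearly straight under $f$, one expects $\xi_a\ne0$. However, this construction uses about $2j^2$ points, so it cannot give more than $\Omega(\sqrt n)$.

\paragraph{Full Proof}
We let $d=\Theta(m_0)$ of the vectors $v_a$ share the same points. An individual $\xi_a$ may then vanish. The following lemma, proved in Section~\ref{sec:rigid}, says that half of them cannot. For a matrix $X$ with $d$ columns, $\bar X$ is obtained by shrinking every row longer than $\sqrt d$ to length $\sqrt d$.

\begin{lemma}\label{lem:rigid}
For $n^{-1/2}\le\eps\le\eps_0$ there are integers $d=\Theta(m_0)$, $p=\Theta(\sqrt{nm_0})$ and $q$ with $pq\le nd/2$, and matrices $G,G'\in\R^{q\times p}$, with the following property. Let $V\in\R^{p\times d}$ have orthonormal columns, and put $Y=GV$ and $A=G'V$. Suppose that $F,F'$ each have $q$ rows of length at most $\sqrt{2d}$, and that all entries of $FF'^T-\bar Y\bar A^T$ are at most $6\eps d$ in absolute value. Then fewer than $d/2$ rows of $A^TF'$ are zero.
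\end{lemma}

Let $j\le p/2$ be a positive multiple of $d$, and regard $S^{2j-2}$ as a subset of $\R^p$. Split $v_1,\dots,v_j$ into groups of $d$. Each group is a matrix $V\in\R^{p\times d}$. It contributes the $2q$ rows of $\overline{GV}$ and $\overline{G'V}$ as points, placed in $d$ coordinates reserved for that group. This gives $2qj/d\le n/2$ points. Pad the list with zero vectors to length $n-1$. Make the points distinct by adding to each a unit vector in a new coordinate of its own, and include the origin. Negating $v_a$ reflects one coordinate, so we have defined a family over $T$.

Consider a reduction of this family to $\R^m$. At each parameter value, realize it by a map $f$ with $f(0)=0$. The original points have squared length at most $d+1$. By \eqref{eq:jl} and polarization, their images have squared length at most $2d$, and inner products change by at most $3\eps(d+1)\le6\eps d$. For each group, let $F$ and $F'$ list the images of the points coming from $\overline{GV}$ and $\overline{G'V}$. For $v_a$ in the group, put
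$$
\xi_a=F'^TG'v_a\in\R^m .
$$
The number $\inprod{\xi_a,\xi_b}$ is a bilinear form in $v_a$ and $v_b$ whose coefficients are linear functions of the embedded squared distances. Hence Lemma~\ref{lem:zero} applies to $g_{ab}=(\inprod{v_a,v_b},\inprod{\xi_a,\xi_b})$. At a common zero, the $v_a$ are orthonormal and the $\xi_a$ are orthogonal. By Lemma~\ref{lem:rigid}, more than half of the $\xi_a$ in each group are nonzero. Thus $m\ge j/2$.

\paragraph{Analysis}
Take $j$ to be the largest multiple of $d$ not exceeding $\min\{\sqrt{k/2},p/2\}$. If $j>0$, then $j$ is at least half of this minimum. If $j=0$, the minimum is $O(m_0)$. Since Theorem~\ref{thm:jl} always gives $m=\Omega(m_0)$, we obtain
$$
m(n,k,\eps)=\Omega\big(m_0+\min\{\sqrt k,\sqrt{nm_0}\}\big).
$$
This proves the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:all}.

\paragraph{Handling Linear Reductions}
Let $r\le n-2$ and $r(r+1)/2-1\le k$. Let $T$ be the convex body of positive semidefinite $r\times r$ matrices $\Gamma$ of trace $1$. In $\R^r\oplus\R$ take the points $x_i=(\Gamma^{1/2}e_i,i\gamma)$ for $1\le i\le r$ and $x_{-l}=(0,-l\gamma)$ for $0\le l<n-r$, where $\gamma=1/(4r^2)$. If a reduction to $\R^m$ is realized at $\Gamma$ by a linear map $f$, then
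$$
f(x_i)+i\,f(x_{-1})=f(\Gamma^{1/2}e_i,0).
$$
Let $\Gamma'$ be the Gram matrix of these $r$ vectors. The left side shows that $\Gamma'$ is continuous in $\Gamma$ and has rank at most $m$. It also shows that $\Gamma'\neq0$, because some $x_i$ has length at least $r^{-1/2}$. The right side shows that $\ker\Gamma\subset\ker\Gamma'$.

Hence $h(\Gamma)=\Gamma'/\tr\Gamma'$ maps $T$ to itself, and for $\Gamma\in\partial T$ the segment from $\Gamma$ to $h(\Gamma)$ stays in $\partial T$. So $h$ has degree one and is onto. It takes the value $I/r$, and therefore $m\ge r$. Together with Theorem~\ref{thm:jl}, the upper bound in Theorem~\ref{thm:main}, and the trivial bound $n-1$, this proves Theorem~\ref{thm:linear}.

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{sec:rigid}

We construct a test matrix $M$ that distinguishes $\bar Y\bar A^T$ from $FF'^T$. We first do so for Gaussian points. The test survives perturbation, and concentration of measure then makes it available for every $V$.

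Fix a small constant $\delta$, then a large constant $K$, and let $\eps_0\le\delta/K$. Set
$$
\mu=K\eps\le\delta,\qquad d=\lfloor\tfrac18\mu^{-2}\ln(\mu^2n)\rfloor,\qquad q=\lfloor\sqrt{nd}\rfloor,\qquad p=\lfloor\delta^3q\rfloor .
$$
Since $\mu^2n\ge K^2$, for large $K$ we have $100\delta^{-2}\le d\le p$ and $q\ge\sqrt n/\mu$, and hence $e^{\mu^2d}\le(\mu^2n)^{1/8}\le\delta\mu\sqrt q$. In the rest of this proof, $O(\cdot)$ hides no dependence on $\delta$ or $K$.

Call $X\in\R^{q\times d}$ \emph{regular} if its singular values lie in $(1\pm\delta)\sqrt q$ and $\|X-\bar X\|_F\le\delta\sqrt{qd}$. A Gaussian matrix has $\E\|X-\bar X\|_F^2\le q$ by (F2). Together with (F4), this shows that it is regular with probability at least $0.9$.

\paragraph{The Test Matrix}
Let $\mathcal K(y,a)$ be the density at $y$ of $\mathcal N(\mu a,(1-\mu^2)I_d)$ with respect to $\mathcal N(0,I_d)$. Mehler's formula states that $\mathcal K(y,a)=\sum_\alpha\mu^{|\alpha|}h_\alpha(y)h_\alpha(a)$, where the $h_\alpha$ are the orthonormal Hermite polynomials. Therefore the kernel
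$$
\mathcal R(y,a)=(\mathcal K(y,a)-1)/\mu-\inprod{y,a}
$$
has norm at most $\mu\le\delta$ as an operator on Gaussian $L_2$. As a function of two variables, it satisfies $\|\mathcal R\|_{L_2}\le(1-\mu^2)^{-d/2}/\mu\le\delta\sqrt q$. For a matrix $A_0$ with rows $a_1,\dots,a_q$, put
$$
\Theta(A_0)=\sup_{|h|\le1}\sum_l|\E_y\mathcal R(y,a_l)h(y)|=\max_{s_l=\pm1}\E_y\Big|\sum_ls_l\mathcal R(y,a_l)\Big|,\qquad
\Xi(A_0)=\sum_l\|\mathcal R(\cdot,a_l)\|_{L_2}.
$$
For Gaussian $A_0$, (F5) gives $\E\Theta\le q\mu+4\sqrt q\,\|\mathcal R\|_{L_2}\le5\delta q$. Also $\E\,\Xi\le\delta q^{3/2}$. So the set $\mathcal A$ of regular $A_0$ with $\Theta\le50\delta q$ and $\Xi\le10\delta q^{3/2}$ has measure at least $1/2$.

Fix $A_0\in\mathcal A$ and an orthogonal projection $P$ of $\R^d$. Let $\mathcal K_P$ and $\mathcal R_P$ be the conditional expectations of $\mathcal K(y,a)$ and $\mathcal R(y,a)$ given $Py$, with $a$ held fixed. For a matrix $Y_0$ with rows $y_1,\dots,y_q$, define
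$$
M_{il}=(\mathcal K_P(y_i,a_l)-1)/\mu,\qquad R_{il}=\mathcal R_P(y_i,a_l),\qquad\text{so that}\quad M=Y_0PA_0^T+R .
$$
Let $Y_0$ be Gaussian. Since $\mathcal K_P(\cdot,a)$ is a probability density, $\E\sum|M_{il}|\le2q^2/\mu$. Conditional expectation contracts $L_1$ and $L_2$, so (F5), applied as in \cite{RV07}, gives
$$
\E\|R\|_{\infty\to1}\le q\,\Theta(A_0)+4\sqrt q\,\Xi(A_0)\le90\delta q^2 .
$$
Thus the set $\mathcal Y(A_0,P)$ of regular $Y_0$ with $\sum|M_{il}|\le20q^2/\mu$ and $\|R\|_{\infty\to1}\le900\delta q^2$ has measure at least $1/2$.

\paragraph{Choosing $G$ and $G'$}
By (F2), a Gaussian $q\times d$ matrix is within $\delta\sqrt{qd}$ of a given set of measure $1/2$, except with probability $e^{-\delta^2qd/8}$. Let $V_0$ range over a $\delta$-net, in operator norm, of the $p\times d$ matrices with orthonormal columns. Let $S$ range over the subsets of $[d]$ of size at least $d/2$. By (F1) there are at most $(1+2/\delta)^{pd}2^d\le e^{\delta^2qd/16}$ pairs $(V_0,S)$.

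By a union bound over a Gaussian choice, we can fix $G'$ with $\|G'\|\le2\sqrt q$ such that each $V_0$ has some $A_0\in\mathcal A$ with $\|A_0-G'V_0\|_F\le\delta\sqrt{qd}$. At most $d/4$ singular values of $A_0-G'V_0$ exceed $2\delta\sqrt q$. So for each $S$ there is a projection $P$ onto a subspace of $\R^S$ of dimension at least $d/4$ with $\|(A_0-G'V_0)P\|\le2\delta\sqrt q$. By a second union bound, we can fix $G$ with $\|G\|\le2\sqrt q$ such that each pair $(V_0,S)$ has some $Y_0\in\mathcal Y(A_0,P)$ with $\|Y_0-GV_0\|_F\le\delta\sqrt{qd}$.

\paragraph{Applying the Test}
Let $V,F,F'$ be as in the lemma, and suppose that the rows of $A^TF'$ indexed by such a set $S$ vanish. Take $V_0$ within $\delta$ of $V$, together with the corresponding $A_0,P,Y_0,M,R$. Then $PA^TF'=0$. Since $X\mapsto\bar X$ is $1$-Lipschitz in the Frobenius norm,
$$
\|(A_0-A)P\|\le4\delta\sqrt q,\qquad\|\bar A-A_0\|_F,\ \|\bar Y-Y_0\|_F\le4\delta\sqrt{qd}.
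$$
If $B,B'$ have rows of length at most $\sqrt{2d}$, then (F6) gives
$$
\inprod{M,BB'^T}=\inprod{PY_0^TB,\,PA_0^TB'}\pm O(\delta q^2d).
$$
For $(B,B')=(\bar Y,\bar A)$, both factors on the right are within $O(\delta q\sqrt d)$ of $qP$ in Frobenius norm. The value is thus at least $(1/4-O(\delta))q^2d$. For $(B,B')=(F,F')$, the first factor has Frobenius norm $O(q\sqrt d)$. The second equals $P(A_0-A)^TF'$ and has Frobenius norm $O(\delta q\sqrt d)$. The value is thus $O(\delta q^2d)$. For small $\delta$ we conclude that
$$
q^2d/5\le\inprod{M,\bar Y\bar A^T-FF'^T}\le6\eps d\cdot20q^2/\mu=120q^2d/K,
$$
which is false for $K>600$. \qed

\section{Upper Bound Proof}\label{sec:upper}

Gluing local JL embeddings by a partition of unity gives dimension $O((k+1)m_0)$. To do better, we lower the rank gradually. A step from rank $r$ is described by a symmetric matrix with about $r^2/2$ degrees of freedom, and these absorb the parameters.

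\begin{lemma}\label{lem:step}
There are constants $\delta,C>0$ with the following property. Let $\dim T\le k$ and $C\sqrt{k+1}\le r\le D$. Let $v_1(t),\dots,v_N(t)\in\R^D$ be continuous unit vectors that span at most $r$ dimensions for each $t$. Then there are continuous $D\times D$ matrices $B_t$ of rank at most $(1-\delta)r$ with
$$
\big|\|B_tv_i(t)\|_2^2-1\big|\le C\sqrt{\ln(2+N/r^2)/r}\quad\text{for all }i,t.
$$
\end{lemma}

\paragraph{Analysis}
We first deduce the upper bound in Theorem~\ref{thm:main}. Put the $n$th point at the origin. The Gram matrix of the other points is a linear function of $\rho_t$, and the columns of its square root realize the family continuously in $\R^{n-1}$. Apply Lemma~\ref{lem:step} to the $N$ normalized differences, replace the points by their images, and repeat until $r\le m=C_1(m_0+\sqrt k)$. The values of $r$ decrease geometrically, so the errors sum to $O(\sqrt{\ln(2+n^2/m^2)/m})$. Since $m\ge\eps^{-2}$, the logarithm is at most $2L$, and the sum is $O(\eps/\sqrt{C_1})$. For a large constant $C_1$ we obtain a linear reduction with error at most $\eps/3$.

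\paragraph{Two Ingredients}
For a single $t$, one can lower the rank by projecting a Gaussian matrix onto a convex set. A Gaussian matrix works with high probability for each $t$, but not for all $t$ at once. Our first ingredient is a continuous substitute for it.

\begin{lemma}\label{lem:gauss}
Let $\dim T\le k$. On a Euclidean space, let $A_t$ be a continuous family of linear maps with $\|A_t\|\le1$ and $\tau_t:=\|A_t\|_F^2\ge2k+4$. Let $\omega_t$ be a continuous family of seminorms with $\E\,\omega_t(A_tZ)\le1$. Then there are continuous unit vectors $w_t$ in the range of $A_t$ with $\omega_t(w_t)\le40/\sqrt{\tau_t}$.
\end{lemma}

The second ingredient expresses what we need from the Gaussian matrix as a seminorm. Let $\Sym$ be the space of symmetric $D\times D$ matrices with the Frobenius inner product, and let $\Sym(E)$ consist of those with range in a subspace $E$. Given vectors $u_1,\dots,u_N$ and numbers $\delta,\lambda>0$, put $\ell=\lfloor\delta r\rfloor$ and
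$$
\nu(W)=\sup_{U\in\R^{D\times\ell},\ \|U\|\le1}\ \inf_{\Delta\in\Sym}\left\{\frac{\|W-\Delta\|_F}{r}+\frac{\|U^T\Delta U\|}{\sqrt r}+\max_i\frac{|u_i^T\Delta u_i|}{\lambda}\right\}.
$$
This is a seminorm. It is continuous in the $u_i$, since the infimum may be restricted to $\|\Delta\|_F\le2\|W\|_F$.

\begin{lemma}\label{lem:mean}
For every $\kappa>0$ there are $\delta\in(0,1/2)$, depending only on $\kappa$, and $\lambda=O_\kappa(\sqrt{\ln(2+N/r^2)})$ with the following property. If $r\ge1/\delta$, $\dim E\le r$, and the $u_i$ lie in the unit ball of $E$, then a standard Gaussian $Z\in\Sym(E)$ satisfies $\E\,\nu(Z)\le\kappa$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:gauss} and~\ref{sec:mean}. The matrix $Z$ in Lemma~\ref{lem:mean} is the symmetric part of a square Gaussian matrix, so $\E\|Z\|\le2\sqrt r$ and $\E|\tr Z|\le\sqrt r$.

\paragraph{Full Proof of Lemma~\ref{lem:step}}
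Set $C_0=500$, $\beta=1/(8C_0)$ and $\kappa=\beta/(2C_0)$. Take $\delta$ and $\lambda$ from Lemma~\ref{lem:mean}. Let $S=\sum_iv_iv_i^T$, and let $E$ be its range. The dimension of $E$ may jump with $t$, so we work with continuous functions of $S$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ up to $2/r$ and to $1$ from $3/r$ on. Put $u_i=\chi(S)v_i\in E$. If $\Pi$ is the spectral projection of $S$ for $[0,3/r]$, then
$$
0\le1-\|u_i\|_2^2\le\|\Pi v_i\|_2^2\le\|\Pi S\Pi\|\le3/r .
$$
Let $s(t)$ be the $\lceil r/2\rceil$th largest eigenvalue of $S$. For now we work on the closed set $T'=\{s\ge1/r\}$.

Let $P$ be the matrix obtained by applying $x\mapsto\min\{rx,1\}$ to the eigenvalues of $S$. The map $A(W)=PWP$ is a contraction of $\Sym$ with range $\Sym(E)$, and at least $r^2/8$ of its eigenvalues equal $1$. By (F3) and Lemma~\ref{lem:mean}, we may apply Lemma~\ref{lem:gauss} to
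$$
\omega(W)=\tfrac14\big(\nu(W)/\kappa+\|W\|/\sqrt r+|\tr W|/\sqrt r\big).
$$
After scaling, and since $160\sqrt8<C_0$, we get $W\in\Sym(E)$, continuous on $T'$, with
$$
\|W\|_F=r,\qquad\nu(W)\le\beta/2,\qquad\|W\|,\ |\tr W|\le C_0\sqrt r .
$$
The absolute values of the eigenvalues of $W$ sum to at least $\|W\|_F^2/\|W\|\ge r^{3/2}/C_0$. For $r\ge2C_0^2$, the negative part $W_-$ therefore has trace at least $r^{3/2}/(4C_0)$. Hence $\|W_-\|_F\ge2\beta r$.

Let $\Delta$ be the point nearest to $W$ in
$$
\mathcal D=\{\Delta\in\Sym:\ \Delta\succeq-\beta\sqrt r\,I,\ \ |u_i^T\Delta u_i|\le\beta\lambda\text{ for all }i\}.
$$
It is continuous on $T'$ by (F7). It lies in $\Sym(E)$, because orthogonal projection onto $\Sym(E)$ maps $\mathcal D$ into itself. Thus $\|\Delta_-\|_F\le\beta r$. The norm of the negative part is the distance to the positive semidefinite cone, so
\begin{equation}\label{eq:far}
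\|W-\Delta\|_F\ge\|W_-\|_F-\|\Delta_-\|_F\ge\beta r .
\end{equation}

Let $E_0\subset E$ be the kernel of $\beta\sqrt r\,I+\Delta$. We claim that $\dim E_0>\delta r$. Otherwise, let $U$ consist of an orthonormal basis of $E_0$, padded with zero columns. Since $\nu(W)<\beta$, there is $\Delta'$ with
$$
\|W-\Delta'\|_F<\beta r,\qquad\|U^T\Delta'U\|<\beta\sqrt r,\qquad|u_i^T\Delta'u_i|<\beta\lambda\ \text{ for all }i .
$$
Then $\beta\sqrt r\,I+\Delta'$ is positive definite on $E_0$, so $(1-x)\Delta+x\Delta'\in\mathcal D$ for small $x>0$. By \eqref{eq:far} this point is closer to $W$ than $\Delta$ is, a contradiction.

Finally, let $\theta=\min\{1,\max\{0,rs-1\}\}$ and
$$
B=\Big(I+\frac{\theta\Delta}{\beta\sqrt r}\Big)^{1/2}\chi(S),
$$
where $\theta\Delta=0$ outside $T'$. This is continuous on all of $T$. Where $s\ge2/r$, the first factor annihilates $E_0\subset E$, so $B$ has rank at most $(1-\delta)r$. Elsewhere $\chi(S)$ has rank at most $r/2$. In both cases $\|Bv_i\|_2^2$ is within $3/r+\lambda/\sqrt r$ of $1$. \qed

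\subsection{Proof of Lemma~\ref{lem:gauss}}\label{sec:gauss}

Identify the space with $\R^D$ and suppress $t$. Consider the norm $M(z)=\omega(Az)+\|z\|_2/\sqrt D$ and its smoothing $H(z)=\E M(z+Z)$. The function $H$ is smooth, even and convex. It satisfies $H\ge M$, $H\ge H(0)\ge1/2$ and $H(0)\le2$. Gaussian integration by parts gives
$$
\tr\nabla^2H(z)=\E\inprod{Z,\nabla M(z+Z)}\le\E M(Z)\le2 .
$$
We apply Lemma~\ref{lem:select} to
$$
F(z)=H(z)-20\ln(1+s),\qquad s=\|Az\|_2^2/\tau,
$$
which tends to infinity uniformly in $t$. At a critical point, convexity gives
$$
H(z)-H(0)\le\inprod{z,\nabla H(z)}=40s/(1+s)\le40 .
$$
If also $F(z)\ge0$, then $1+s\le e^{2.1}<10$. Put $\alpha=40/(\tau(1+s))$, so that $\alpha\ge4/\tau$. Up to a term of rank one, the Hessian of $F$ is $\nabla^2H-\alpha A^TA$. This matrix has trace at most $2-\alpha\tau\le-\alpha\tau/2$, and none of its eigenvalues is below $-\alpha$. So it has at least $\tau/2$ negative eigenvalues, and the Hessian of $F$ has at least $\tau/2-1>k$.

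Lemma~\ref{lem:select} now gives a continuous $z$ with $F(z)<1/4$. Then
$$
H(z)/2\le H(z)-1/4<20\ln(1+s)\le20\sqrt s .
$$
Thus $Az\ne0$ and $\omega(Az)\le40\|Az\|_2/\sqrt\tau$. Take $w=Az/\|Az\|_2$. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}\label{sec:mean}

Let $\lambda_0=\sqrt{2\ln(2+N/(\delta r^2))}$ and $\lambda=\lambda_0/\sqrt\delta$. We only use matrices $\Delta\in\Sym(E)$, so it suffices to consider $U$ with columns in $E$. By (F1), these $U$ have a $\sqrt\delta$-net in operator norm of size at most $(1+2/\sqrt\delta)^{\delta r^2}$. For $U$ in the net, let
$$
\mathcal C_U=\{\Delta\in\Sym(E):\ U^T\Delta U=0,\ \ \|\Delta\|\le4\sqrt r,\ \ |u_i^T\Delta u_i|\le\lambda_0\text{ for all }i\}.
$$
The first condition defines a subspace of codimension at most $\ell^2$. By (F3) and Markov's inequality, the Gaussian measure of $\mathcal C_U$ within that subspace is at least
$$
\tfrac12(1-e^{-\lambda_0^2/2})^N\ge\tfrac12e^{-2\delta r^2}.
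$$
Hence (F2) gives
$$
\E\max_U\dist(Z,\mathcal C_U)\le\ell+\sqrt{4\delta r^2+2}+r\sqrt{2\delta\ln(1+2/\sqrt\delta)} .
$$
For an arbitrary $U'$, take a net point $U$ within $\sqrt\delta$ of it, and let $\Delta\in\mathcal C_U$ be nearest to $Z$. Then $\|U'^T\Delta U'\|\le8\sqrt{\delta r}$ and $|u_i^T\Delta u_i|\le\sqrt\delta\lambda$. Altogether $\E\,\nu(Z)=O(\sqrt{\delta\ln(1/\delta)})$, which is at most $\kappa$ for small $\delta$. \qed

\section{Handling All Point Sets at Once}

It remains to prove the upper bound in Theorem~\ref{thm:all}. The space $\M_n$ has dimension $N$, for which Theorem~\ref{thm:main} gives nothing. We therefore first round $\M_n$ continuously into a space of dimension $O(n\eps^{-2}L^2)$. This is the nonlinear step. Below, $e$ ranges over the $N$ pairs of points, and vectors are divided coordinatewise.

\begin{lemma}\label{lem:tight}
There are tolerances $\eps_e\in[\eps/6,\eps/3]$ with the following property. If $\rho,\rho'\in\M_n$ satisfy $|\rho'_e/\rho_e-1|\le\eps_e$ for all $e$, then equality holds for at most $k=O(n\eps^{-2}L^2)$ pairs $e$.
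\end{lemma}

\paragraph{Encoding Argument}
Put the $n$th point at the origin, and let $\Sigma$ be the Gram matrix of the others. Then $\rho_e=u_e^T\Sigma u_e$ for fixed vectors $u_e\in\R^{n-1}$. Given $\rho$, maximize $\det\Sigma'$ over the matrices $\Sigma'\succeq0$ with
$$
|u_e^T\Sigma'u_e/\rho_e-1|\le\eps_e\quad\text{for all }e .
$$
The feasible set is compact, and $\Sigma+\gamma I$ is strictly feasible for small $\gamma>0$. Since $\ln\det$ is strictly concave, the maximizer is unique and positive definite. By (F7) it is continuous in $\rho$.

The first-order optimality conditions say that $(\Sigma')^{-1}$ is a linear combination of the matrices $u_eu_e^T$ whose constraints are tight. By Lemma~\ref{lem:tight}, it lies in a fixed finite union of subspaces of dimension at most $k$. Let $T$ be the set of positive definite matrices in this union, so that $\dim T\le k$. Their inverses, read as Gram matrices, form a $k$-parameter family. Section~\ref{sec:upper} reduces this family, with error $\eps/3$, to dimension
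$$
O(m_0+\sqrt k)=O(\eps^{-1}\sqrt n\,L).
$$
Composing with $\rho\mapsto(\Sigma')^{-1}$ proves Theorem~\ref{thm:all}.

\subsection{Proof of Lemma~\ref{lem:tight}}

We choose the tolerances at random. For the union bound we need a covering estimate for
$$
\mathcal Z=\{\rho'/\rho-1:\rho,\rho'\in\M_n\}\cap[-\tfrac12,\tfrac12]^N,
$$
which we prove in Section~\ref{sec:cover}.

\begin{lemma}\label{lem:cover}
For $1/n\le\delta\le1$ and any set $A$ of pairs, the restriction of $\mathcal Z$ to $A$ can be covered by
$$
\exp\big(O(n\ln n+n\delta^{-2}\ln(2+\delta^2|A|/n))\big)
$$
$\ell_\infty$ balls of radius $\delta$.
\end{lemma}

Choose an integer $I$ with $L\le2^I<2L$. Put $q=8\cdot2^I$, $\eta=\eps/(6q)$ and $h=Kn/\eta^2$, for a large constant $K$. Then $N\le he^L$. Also $\eta\ge1/n$, since $n\ge\eps_0^{-2}$ is large. Let the $g_e$ be independent exponential variables of mean $1$, and set
$$
\eps_e=\eps/3-\eta\min\{g_e,q\}.
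$$
The expected number of pairs with $g_e>q/2$ is at most $he^{-3L}$. So with probability at least $0.9$ there are at most $h$ of them.

For $z\in\mathcal Z$ put $a_e=(\eps/3-|z_e|)/\eta$. The hypothesis of the lemma reads $\min\{g_e,q\}\le a_e$ for all $e$. Given such a $z$, we trap its tight pairs with $g_e\le q/2$ in shrinking sets $A_0\supset\dots\supset A_{I+1}$, where $A_0$ consists of all pairs.

Let $t_i=2^{I-i}\le q/8$, and suppose that $|A_i|\le he^{4t_i}$, which holds for $i=0$. Fix in advance a cover from Lemma~\ref{lem:cover}, with $\delta=\eta t_i$, for each possible $A_i$. An index into this cover gives numbers $\tilde a_e$ within $t_i$ of $a_e$ for $e\in A_i$. Define
$$
A_{i+1}=\{e\in A_i:\ \tilde a_e\le5q/8,\ \ g_e\ge\tilde a_e-t_i\}.
$$
A tight pair with $g_e\le q/2$ has $a_e=g_e$, so it passes from $A_i$ to $A_{i+1}$. Every $e\in A_{i+1}$ has $a_e<q$, and the hypothesis gives $g_e\le\tilde a_e+t_i$. Say that stage $i$ \emph{fails} if
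$$
|A_{i+1}|>he^{2t_i}\quad\text{and}\quad g_e\le\tilde a_e+t_i\ \text{ for all }e\in A_{i+1}.
$$
If no stage fails, the size assumption persists and $|A_{I+1}|\le e^2h$. There are then at most $9h$ tight pairs in all, as required.

The sets $A_i$ and the failures depend only on $g$ and the sequence of indices. Fix that sequence. Conditioned on $A_1,\dots,A_{i+1}$, the variables $g_e$ with $e\in A_{i+1}$ are independent. Each is conditioned only to exceed some number that is at least $\tilde a_e-t_i$, so it exceeds $\tilde a_e+t_i$ with probability at least $e^{-2t_i}$. Stage $i$ therefore fails with probability at most $e^{-h}$. By Lemma~\ref{lem:cover}, the logarithm of the number of index sequences is
$$
\sum_{i=0}^IO\Big(n\ln n+\frac n{\eta^2t_i^2}\ln(2+Kt_i^2e^{4t_i})\Big)=O(n\eta^{-2}\ln K).
$$
Here we used $I+1=O(L)$ and $\ln n\le2L/\eps^2$. For large $K$ this is at most $h/2$. So with probability at least $0.9$, no stage fails for any sequence. \qed

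\subsection{Proof of Lemma~\ref{lem:cover}}\label{sec:cover}

\paragraph{Clipped Quadratic Forms}
We first prove the following claim. Given $w_1,\dots,w_J\in\R^n$, the vectors
$$
c(\Sigma)=(\min\{w_a^T\Sigma w_a,1\})_{a\le J},\qquad\Sigma\succeq0,
$$
can be covered by $\exp(O(n\delta^{-2}\ln(2+\delta^2J/n)))$ $\ell_\infty$ balls of radius $2\delta$.

It suffices to bound the size of a finite set of such vectors with pairwise distances above $2\delta$. We may thus fix $\gamma>0$ with $\gamma\tr\Sigma\le1$ throughout, and encode each $c(\Sigma)$ to within $\delta$. Add the zero vector to the list, and call $w_a$ \emph{short} if $w_a^T\Sigma w_a\le1$. Choose $2n$ short vectors $w$, with repetition, to maximize the determinant of $\Theta_0=\gamma I+\sum ww^T$. Put $\ell_a=w_a^T\Theta_0^{-1}w_a$.

We use the exchange argument from optimal design \cite{Fedorov72}. The $\ell_b$ of the chosen vectors sum to at most $n$, so one of them is at most $1/2$. Replacing that $w_b$ by $w_a$ multiplies the determinant by at least $(1+\ell_a)(1-\ell_b)$. Hence every short vector has $\ell_a\le1$. Let $S=\Sigma+\Theta_0^{-1}$ and $s_a=w_a^TSw_a$. If $\ell_a>1$, then $c_a=1$. Otherwise $c_a=\min\{\min\{s_a,2\}-\ell_a,1\}$. So it remains to encode the numbers $\min\{s_a,2\}$.

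For positive definite $\Theta$, let
$$
\Phi(\Theta)=\tr(\Theta S)-\ln\det(\Theta\Theta_0^{-1}).
$$
Then $\Phi\ge0$, because $S\succeq\Theta_0^{-1}$, and $\Phi(\Theta_0)\le4n$. Start with $\Theta=\Theta_0$, and write $p_a=w_a^T\Theta^{-1}w_a$. As long as some $a$ has $|\min\{p_a,2\}-\min\{s_a,2\}|>\delta$, add $\tau w_aw_a^T$ to $\Theta$, where $\tau=\pm\delta/10$ has the sign of $p_a-s_a$. If $\tau<0$, then $p_a<2$, so $\Theta$ stays positive definite. In either case, $\Phi$ changes by
$$
\tau s_a-\ln(1+\tau p_a)\le\tau(s_a-\min\{p_a,2\})+4\tau^2\le-\delta^2/20 .
$$
The process stops within $80n/\delta^2$ steps. At that point $\Theta_0$ and $\Theta$ determine $c(\Sigma)$ to within $\delta$. They are specified by a multiset of at most $s=\lceil82n/\delta^2\rceil$ symbols from an alphabet of size $3J+3$. There are at most $\binom{3J+3+s}{s}$ such multisets, which proves the claim.

\paragraph{Bounding the Range of Distances}
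Let $\rho'/\rho-1\in\mathcal Z$. Sort the entries of $\rho$, and cut the list into blocks wherever consecutive entries have ratio above $n^9$. Let block $i$ span $[\alpha_i,\beta_i]$, and put
$$
b_i=n^3\beta_i,\qquad\sigma_1=1/\alpha_1,\qquad\sigma_{i+1}=n^3\sigma_ib_i/\alpha_{i+1},\qquad\phi(x)=\sum_i\sigma_ib_i(1-e^{-x/b_i}).
$$
Then $\sigma_{i+1}\le n^{-3}\sigma_i$ and $\sigma_ib_i=n^{-3}\sigma_{i+1}\alpha_{i+1}$. So on $[\alpha_i/2,2\beta_i]$ the $i$th term dominates, and $\phi(x)=(1\pm O(n^{-3}))\sigma_ix$. Since the Gaussian kernel is positive definite, applying $\phi$ to all entries preserves $\M_n$ \cite{Schoenberg38}. Doing so to both $\rho$ and $\rho'$ changes $\rho'/\rho$ by $O(n^{-3})$. We may therefore assume that all entries of $\rho$ lie in $[1/2,2n^{9N}]$.

\paragraph{Counting}
First apply the claim with $\delta=1/32$ to the polynomially many vectors $2^{-l/2}u_e$, for $0\le l\le O(N\ln n)$. Each $\rho_e$ has some $l$ with $2^{-l}\rho_e\in[1/4,1/2]$, so two vectors $\rho$ assigned to the same ball agree up to a factor $2$. We obtain a list of $\exp(O(n\ln n))$ vectors, one of which, say $\hat\rho$, satisfies $\hat\rho/8\le\rho\le\hat\rho/2$. Then also $\rho'\le\hat\rho$.

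Now apply the claim to the vectors $u_e/\sqrt{\hat\rho_e}$, for $e\in A$, with a small constant multiple of the given $\delta$. This describes $\rho/\hat\rho$ and $\rho'/\hat\rho$ on $A$ accurately enough to give their ratio to within $\delta/2$. Multiplying the three counts proves the lemma. \qed

\end{document}
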